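\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rulethm}{Rule}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\Sq}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathfrak M}

\begin{document}

\title[Recovery from fewer measurements than jumps]{Graph Laplacian assisted recovery of images with regular edges from fewer Gaussian measurements than jumps}
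\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}
Convergence theorems for graph Laplacian assisted iterations produce some solution of the operator equation. For underdetermined problems they do not say that it is the true image, or why a graph should do better than total variation. We address both questions for Gaussian measurements. Consider the $N\times N$ point sample of a piecewise constant function with boundedly many values and regular edges, such as a phantom made of ellipses that cross transversally. It has about $N$ jumps. We prove that, with high probability, the total variation of the pixel graph of radius $R\le N^{1/3}$ recovers it exactly and stably from $C\,(N/R+(NR^2)^{2/3})\log^3N$ measurements. For a suitable disc this count is sharp up to the logarithmic factor. At $R\approx N^{1/7}$ it equals $CN^{6/7}\log^3N$, whereas the usual anisotropic total variation needs $cN$ measurements for a disc. No graph total variation with translation invariant weights improves the exponent $6/7$. With the same number of measurements, the Landweber iteration assisted by the Gaussian-weight graph Laplacian, run with a random bandwidth and normalized steps, converges almost surely to the true image from every starting point if the data are exact. For noisy data its limiting error is at most a fixed multiple of the data error, and neither a stopping rule nor the noise level is needed. This also covers nonlinear operators that dominate the Gaussian matrix, have bounded derivative and satisfy the tangential cone condition globally.
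\end{quote}
\vspace{.3cm}

\begin{description}
\item[\textbf{Keywords}] graph Laplacian, graph total variation, exact recovery, compressed sensing, unknown noise level, digital geometry.
\item[\textbf{MSC codes}] 65J22, 94A12, 94A08, 05C90, 60D05.
\end{description}

\section{Introduction}
\noindent Many imaging tasks require the solution of an equation
\begin{equation}\label{eq:model}
\F(u)=v,\qquad \F:\U\simeq\R^{N\times N}\to\R^M,
\end{equation}
in which the number $M$ of measured quantities is much smaller than the number of pixels. The true image $u^\dagger$ is then one solution among infinitely many. Moreover, $v$ is known only approximately, for instance through the mean $\hat v^{(m)}$ of $m$ noisy repetitions of the experiment. Averaging reduces the noise but leaves the ambiguity, which only the regularization term can resolve.

Graph-based methods build this term from a graph that joins pixels up to a distance $R$, with weights that depend on their grey values \cite{GO,LZOB}. Regularization theories for them have been developed in \cite{BEADLL,BMG,ABBDM}. Our starting point is the work of Bajpai and Giri \cite{BG}, who study the scheme
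\begin{equation}\label{eq:scheme}
u_{k+1}=u_k-\alpha_k\F'(u_k)^*\big(\F(u_k)-\hat v^{(m)}\big)-\beta_k\Delta^{\lambda_k}_{u_k}u_k,\qquad u_0=\Psi(\hat v^{(m)}).
\end{equation}
Here $\Psi$ is an initial reconstructor and $\Delta_u^\lambda$ is the graph Laplacian with weights $\exp(-|u(a)-u(b)|^2/\lambda)$. For a fixed bandwidth $\lambda$ and two noise level free stopping rules, they prove convergence to a solution of \eqref{eq:model}.

This solution need not be $u^\dagger$. In \cite{BG} the weight $\beta_k$ vanishes with the residual, so that for exact data every solution is a fixed point. The limit of the variational method in \cite{BEADLL} can also differ from the ground truth \cite[Remark 3.6]{BEADLL}. The experiments in these papers suggest much more, namely that the graph approaches the true image and improves on total variation (TV). This raises three questions. How many measurements does graph regularization need in order to find $u^\dagger$? Can it need fewer than TV? How should $R$ be chosen?

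The natural benchmark is the number $s$ of jumps between neighbouring pixels, which is of order $N$ for a fixed piecewise constant object. Following \cite{CRT}, Needell and Ward \cite{NW} proved that TV recovers such images from $s$ random measurements, up to logarithmic factors. Xu and Fan \cite{XF} obtained a bound of the same kind on general graphs by iterated graph cuts. By this measure a larger radius looks harmful, since the number of jump edges grows like $NR^3$.

We show that a larger radius can in fact reduce the number of measurements. Put
\begin{equation}\label{eq:law}
\M=\M(N,R):=\frac NR+(NR^2)^{2/3},\qquad 1\le R\le N^{1/3}.
\end{equation}
For Gaussian measurements and point-sampled images with regular edges (Assumption~\ref{ass:image}), we obtain the following.
\begin{enumerate}
\item[(a)] The total variation of the graph of radius $R$ recovers $u^\dagger$ exactly and stably from $C\M\log^3N$ measurements (Theorem~\ref{thm:recovery}). For $R=\lfloor N^{1/7}\rfloor$ this is $CN^{6/7}\log^3N$, which is smaller than $s$ by a power of $N$.
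\item[(b)] Under the same condition, and with the parameters of Rule~\ref{rule}, the scheme \eqref{eq:scheme} reaches $u^\dagger$ from any $\Psi$, up to a multiple of the data error (Theorem~\ref{thm:iteration}). It uses no noise level and need not be stopped. The operator may be nonlinear, subject to Assumption~\ref{ass:operator}.
\item[(c)] For a suitable disc, minimizing the graph total variation fails with $c\M$ measurements, and minimizing the usual anisotropic TV fails with $cN$. For every translation invariant choice of weights there is a disc on which it fails with $cN^{6/7}$ (Theorem~\ref{thm:lower}).
\end{enumerate}

The exponent has a simple explanation. A square of side about $R$ is a clique of the graph, and about $N/R$ such squares meet the edges of the image. In a clique, a level set that is nearly optimal for the graph total variation is almost determined by its cardinality (Lemma~\ref{lem:clique}). Each square therefore carries one degree of freedom instead of $R$. On the other hand, a competitor can pay for irregular edges by lowering its contrast, and this saves about $R^3$ per unit of error. The two effects balance when $N/R\approx R^6$.

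The closest earlier result known to us is due to Chatterjee and Goswami \cite{CG}. For images made of a few axis-parallel rectangles, they showed that the descent cone of anisotropic TV has squared Gaussian width about $N^{1/2}$. They also showed that this gain is lost for a diagonal edge. To our knowledge, no bound below the number of jumps was known for a regularizer of TV type and curved edges. That sparsity alone can misjudge analysis regularization is discussed in \cite{GKM}, and lower bounds for piecewise constant images with unrestricted edges are given in \cite{GPV}. Large neighbourhoods are used in \cite{BK} to reduce the anisotropy of graph cuts.

We also rely on three known ideas. The first is the Gaussian width approach to recovery \cite{Gordon,CRPW}. The second is the use of scale mixtures of Gaussians \cite{AM}, which here turns the Gaussian weight into the weight of Charbonnier et al.\ \cite{CBAB}. The third is the use of an unsquared residual to remove the noise level \cite{BCW}.

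Section~\ref{sec:method} describes the method and the assumptions. Section~\ref{sec:recovery} proves the recovery bound, Section~\ref{sec:convergence} treats the iteration and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:conclusion} discusses the scope of the results. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{The method}\label{sec:method}
\subsection{Images and graphs}
Let $\Sq=\{1,\dots,N\}^2$ and $\U=\R^{\Sq}$, with the Euclidean norm. Every image is extended by zero to $\Z^2$. Fix an integer $R$ with $1\le R\le N^{1/3}$, and write $a\sim b$ if $0<|a-b|_\infty\le R$. Each pixel has $d=(2R+1)^2-1$ neighbours. We abbreviate
\[
\Lambda:=\log N,\qquad \omega:=R^3\Lambda .
\]

\begin{definition}
For $\lambda>0$ and $a\in\Sq$, the graph Laplacian and the graph total variation are
\[
\Delta_u^\lambda u(a):=\sum_{b\sim a}e^{-|u(a)-u(b)|^2/\lambda}\big(u(a)-u(b)\big),\qquad
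\J(u):=\sum_{\{a,b\}:\,a\sim b}|u(a)-u(b)| .
\]
For a finite set $X\subset\Z^2$ we write $\J(X)=\J(\one_X)$. This is the number of edges cut by $X$.
\end{definition}

The two objects are linked by drawing the bandwidth at random.

\begin{lemma}\label{lem:mix}
Let $\beta>0$ and $\lambda=2\beta^2/\zeta^2$, where $\zeta$ is standard normal. For all $u,w\in\U$,
\[
\E\langle\Delta_u^\lambda u,u-w\rangle\ge\beta\big(\J(u)-\J(w)-dN^2\beta\big),\qquad
\E\|\Delta_u^\lambda u\|^2\le2d\beta\J(u).
\]
\end{lemma}
\begin{proof}
We have $\E e^{-t^2/\lambda}=\beta(t^2+\beta^2)^{-1/2}$. An edge along which $u$ and $w$ have the increments $t$ and $t'$ contributes
\[
\frac{\beta t(t-t')}{\sqrt{t^2+\beta^2}}\ge\beta\Big(\sqrt{t^2+\beta^2}-\sqrt{t'^2+\beta^2}\Big)\ge\beta(|t|-|t'|-\beta)
\]
to the first expectation, by convexity. At most $dN^2$ edges meet $\Sq$, which gives the first claim. The second follows from the Cauchy--Schwarz inequality at each pixel and $t^2\,\E e^{-2t^2/\lambda}\le\beta|t|$.
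\end{proof}

\subsection{Assumptions and parameter choice}

\begin{assumption}\label{ass:image}
The true image is $u^\dagger(a)=f(a/N)$, where $f:\R^2\to\R$ vanishes outside $(0,1]^2$ and the following hold for some integer $L$.
\begin{enumerate}
\item[(I1)] The function $f$ takes at most $L$ values.
\item[(I2)] On every line, $f$ has at most $L$ maximal intervals of constancy. Single points count as intervals.
\item[(I3)] In each direction there is a nonempty set of at most $L$ \emph{critical} lines with this property: on a parallel line at distance $t$ from the nearest critical line, every maximal interval of constancy has length at least $t/L$.
\end{enumerate}
\end{assumption}

The critical lines are typically the tangents to the edges and the lines through corners. The indicator of a disc satisfies the assumption with $L=3$. So does, for some $L$, every linear combination of indicators of convex bodies whose boundaries are disjoint or cross transversally (Lemma~\ref{lem:examples}). The grey values are unknown and the contrasts may be arbitrarily small. Below, $C$ denotes constants that depend only on $L$.

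\begin{assumption}\label{ass:operator}
The operator $\F:\U\to\R^M$ is continuously differentiable and $\F(u^\dagger)=v$. There are $B>0$, $\eta\in[0,1)$ and a matrix $A:\U\to\R^M$ such that, for all $u,w\in\U$,
\begin{enumerate}
\item[(A1)] $\|\F'(u)\|\le B$,
\item[(A2)] $\|\F(u)-\F(w)-\F'(w)(u-w)\|\le\eta\|\F(u)-\F(w)\|$,
\item[(A3)] $\|\F(u)-\F(w)\|\ge\|A(u-w)\|$.
\end{enumerate}
\end{assumption}

Condition (A2) is the tangential cone condition of \cite{HNS}, imposed here on the whole space. The main example is $\F=A$, with $\eta=0$. Another is $\F(u)=\phi(Au)$, where $\phi\in C^1(\R)$ acts on each component and $1\le\phi'\le1+\eta$. We call $A$ \emph{Gaussian} if its entries are independent with law $\mathcal N(0,1/M)$.

\begin{rulethm}[Random bandwidth]\label{rule}
Let $\zeta_0,\zeta_1,\dots$ be independent standard normal variables, independent of the operator and the data, and let $\theta=4\omega/(1-\eta)$. In \eqref{eq:scheme} take
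\[
\beta_k=\frac{(k+1)^{-2/5}}{4d},\qquad \lambda_k=\frac{2\beta_k^2}{\zeta_k^2},\qquad
\alpha_k=\frac{\theta\beta_k^2}{\|\F(u_k)-\hat v^{(m)}\|},
\]
with $\alpha_k=0$ if the residual vanishes.
\end{rulethm}

The rule does not involve the noise level, the number of repetitions or the constant $L$.

\section{Recovery analysis}\label{sec:recovery}
Throughout this section Assumption~\ref{ass:image} holds and $N\ge3$.

\subsection{A small subgradient}
Conditions (I2) and (I3) are used only in the following lemma.

\begin{lemma}\label{lem:subgradient}
There are numbers $z(a,b)=-z(b,a)\in[-1,1]$, defined for $a\sim b$, such that $z(a,b)=\operatorname{sign}(u^\dagger(a)-u^\dagger(b))$ whenever $u^\dagger(a)\ne u^\dagger(b)$, and such that $p(a):=\sum_{b\sim a}z(a,b)$ vanishes outside $\Sq$ and satisfies
\[
\|p\|\le CR^3\sqrt\Lambda .
\]
They depend on $u^\dagger$ only through the signs of its increments.
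\end{lemma}
\begin{proof}
From each pair $\pm\nu$ with $0<|\nu|_\infty\le R$ choose one vector. Write it as $\nu=j\nu_0$, with $j\ge1$ an integer and $\nu_0$ primitive. On a progression $a_i=a_0+i\nu$, $i\in\Z$, the value $z_i:=z(a_{i+1},a_i)$ is prescribed wherever $u^\dagger$ jumps. Interpolate linearly between consecutive jumps, and keep $z_i$ constant before the first jump and after the last. If there is no jump, put $z_i=0$.

The contribution to $p$ is $p_\nu(a_i)=z_{i-1}-z_i$. It vanishes except on the runs of pixels between consecutive jumps, and these lie in $\Sq$. A run of $\ell$ pixels adds at most $4/\ell$ to $\|p_\nu\|^2$. By (I2), a progression has at most $L$ runs.

Measure lengths in pixel units, and let the progression lie at distance $t$ from the nearest critical line. A run contains all points of the progression in some maximal interval of constancy. By (I3) this gives $\ell\ge\max\{1,t/(L|\nu|)-1\}$, and hence
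\[
1/\ell\le\min\{1,2L|\nu|/t\}.
\]
The lattice lines parallel to $\nu$ are spaced $1/|\nu_0|$ apart. Each consists of $j$ progressions, and at most $2N|\nu_0|$ of them meet $\Sq$. Summing over both sides of each critical line, we obtain
\[
\|p_\nu\|^2\le8L^2j\Big(1+\sum_{1\le i\le2N|\nu_0|}\frac{2L|\nu||\nu_0|}{i}\Big)\le C|\nu|^2\Lambda .
\]
There are $d/2$ vectors $\nu$, so the triangle inequality finishes the proof.
\end{proof}

For finitely supported $u$, summation by parts gives $\langle p,u\rangle=\sum_{\{a,b\}}z(a,b)(u(a)-u(b))$. Therefore
\begin{equation}\label{eq:subgrad}
\langle p,u\rangle\le\J(u),\qquad \langle p,u^\dagger\rangle=\J(u^\dagger).
\end{equation}
For a finite set $X$ we define its \emph{excess} by
\[
\B(X):=\J(X)-\langle p,\one_X\rangle=\sum_{a\in X,\ b\notin X,\ a\sim b}\big(1-z(a,b)\big)\ge0 .
\]

\subsection{Structure of level sets}
Put $r=\lceil R/2\rceil$ and tile $\Z^2$ by $r\times r$ \emph{cells}. The \emph{block} of a cell is the $5\times5$ array of cells centred at it. Since $2r-1\le R\le2r$, we have three elementary facts:
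\begin{itemize}
\item distinct pixels in one cell, or in two cells that share a side, are neighbours;
\item all neighbours of a pixel lie in the block of its cell;
\item $d\ge8r^2$.
\end{itemize}
For a subset $X$ of a cell $Q$, let $\B_Q(X):=\sum_{a\in X,\,b\in Q\setminus X}(1-z(a,b))$.

\begin{lemma}\label{lem:clique}
For every cell $Q$ and $0\le j\le r^2$ there is a set $Y_{Q,j}\subset Q$ such that
\[
|X\triangle Y_{Q,j}|\le2\sqrt{\B_Q(X)}\qquad\text{for all }X\subset Q\text{ with }|X|=j .
\]
\end{lemma}
\begin{proof}
Let $Y=Y_{Q,j}$ minimize $\B_Q$ among the sets of cardinality $j$, and put $x=|X\setminus Y|=|Y\setminus X|$. Take $a\in X\setminus Y$ and $b\in Y\setminus X$. This pair contributes $1-z(a,b)$ to $\B_Q(X)$ and $1-z(b,a)$ to $\B_Q(Y)$, and the two contributions add up to $2$. All other terms are nonnegative. Hence $2x^2\le\B_Q(X)+\B_Q(Y)\le2\B_Q(X)$.
\end{proof}

The next lemma shows that a set of small excess is close to a set with a short description.

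\begin{lemma}\label{lem:structure}
Let $k_0=N\Lambda/R$. There are families $\mathcal Y_k$, $k\ge1$, of finite subsets of $\Z^2$, depending only on $z$, with $|\mathcal Y_k|\le N^{Ck}$ and the following property. For every $X\subset\Sq$ there exist $k\ge1$ and $Y\in\mathcal Y_k$ such that
\[
k\le C\Big(k_0+\frac{\B(X)}{R^4}\Big),\qquad
|X\triangle Y|\le C\Big(\sqrt{k_0\B(X)}+\frac{\B(X)}{R^2}\Big).
\]
\end{lemma}
\begin{proof}
Call a cell $Q$ \emph{light} if $|Q\cap X|\le r^2/25$, and \emph{heavy} if $|Q\setminus X|\le r^2/25$. Call it \emph{pure} if $|p|\le r^2$ on $Q$ and the cells of its block are all light or all heavy. The remaining cells are \emph{active}. Let $k$ be their number, or $k=1$ if there are none. Define $Y$ by
\[
Y\cap Q=\begin{cases}\emptyset,&Q\text{ pure and light},\\ Q,&Q\text{ pure and heavy},\\ Y_{Q,|X\cap Q|},&Q\text{ active}.\end{cases}
\]

\medskip\noindent\textbf{Step 1.} We bound $k$. Suppose that the cells of a block are not all light and not all heavy. Then the block contains a cell that is neither light nor heavy, or a light cell and a heavy cell that share a side. In both cases $X$ cuts at least $r^4/625$ edges within the block. An edge lies in at most $25$ blocks, and at most $\|p\|^2/r^4$ pixels satisfy $|p|>r^2$. Thus
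\[
k\le1+C\,\frac{\J(X)+\|p\|^2}{R^4}.
\]
Now $\J(X)\le\B(X)+N\|p\|$. Lemma~\ref{lem:subgradient} and $R^3\le N$ give the stated bound on $k$.

\medskip\noindent\textbf{Step 2.} We bound the error on the pure cells. Let $T$ be the part of $X\triangle Y$ that lies in pure cells, and put $X'=X\triangle T$. Consider $a\in T$ in a light cell, so that $a\in X$. Its block is light, so at most $r^2$ of its neighbours belong to $X$. Its other neighbours lie outside $X$ and in light cells, and are therefore not in $T$.

Passing from $X$ to $X'$ thus removes from the cut at least $d-r^2$ edges whose only endpoint in $T$ is $a$. It adds at most $r^2$ edges at $a$. The same holds in heavy cells, with $X$ and its complement exchanged. Since $|p|\le r^2$ on $T$,
\[
0\le\B(X')\le\B(X)-(d-2r^2)|T|+r^2|T|\le\B(X)-5r^2|T| .
\]

\medskip\noindent\textbf{Step 3.} We bound the error on the active cells. As $\sum_Q\B_Q(X\cap Q)\le\B(X)$, Lemma~\ref{lem:clique} and the Cauchy--Schwarz inequality show that they contain at most $2\sqrt{k\B(X)}$ points of $X\triangle Y$. Together with Steps 1 and 2, this proves the bound on $|X\triangle Y|$.

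\medskip\noindent\textbf{Step 4.} Let $\mathcal Y_k$ consist of all sets $Y$ that arise in this way with the given $k$. Two pure cells that share a side are both light or both heavy, and cells far from $\Sq$ are pure and light. Reading each row of cells from the left, we can therefore reconstruct $Y$ from three data for each active cell $Q$: its position, the number $|X\cap Q|$, and whether its right neighbour is heavy. The block of an active cell meets $\Sq$, so there are at most $25N^2$ positions. Hence $|\mathcal Y_k|\le(1+50N^2(r^2+1))^k\le N^{Ck}$.
\end{proof}

Lemmas~\ref{lem:clique} and \ref{lem:structure} use only the antisymmetry of $z$, the bound $|z|\le1$, and the support and norm of $p$. They therefore also hold with $-z$ and $-p$ in place of $z$ and $p$.

\subsection{Exact and stable recovery}
Let $\xi$ be a standard Gaussian vector in $\U$. By the \emph{level sets} of $u^\dagger$ we mean the two families $\{u^\dagger>t\}$ and $\{u^\dagger<-t\}$, $t>0$. Each family has at most $L$ members, and together they determine $z$.

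\begin{proposition}\label{prop:width}
There is a random variable $\Xi$, depending only on $\xi$ and the level sets of $u^\dagger$, such that $\E\,\Xi\le C\sqrt\Lambda$ and, for all $u\in\U$,
\[
|\langle\xi,u-u^\dagger\rangle|\le C\,\Xi\sqrt\M\,\Big(\Lambda\|u-u^\dagger\|+\frac{\J(u)-\langle p,u\rangle}{R^3}\Big).
\]
\end{proposition}
\begin{proof}
Let $\Xi$ be the smallest number such that $\|\xi\|_\infty\le\Xi$ and
\[
|\langle\xi,\one_Y-\one_E\rangle|\le\Xi\sqrt{k\,|Y\triangle E|}
\]
for all $k\ge1$, all $Y$ in the families $\mathcal Y_k$ belonging to $z$ and to $-z$, and all level sets $E$. A union bound gives
\[
\Prob(\Xi>t)\le2N^2e^{-t^2/2}+8L\sum_{k\ge1}N^{Ck}e^{-kt^2/2},
\]
so $\E\,\Xi\le C\sqrt\Lambda$.

\medskip\noindent\textbf{Step 1.} Let $X\subset\Sq$, let $E$ be a level set, and put $P=|X\triangle E|\le N^2$ and $\B=\B(X)$. We claim that
\begin{equation}\label{eq:sets}
|\langle\xi,\one_X-\one_E\rangle|\le C\,\Xi\sqrt\M\,\big(\sqrt{\Lambda P}+\B/R^3\big).
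\end{equation}
Take $k$ and $Y$ from Lemma~\ref{lem:structure}, and let $D=|X\triangle Y|$. The left side of \eqref{eq:sets} is at most
\[
\Xi\min\big\{P,\ \sqrt{k(P+D)}+D\big\}\le\Xi\big(\sqrt{2kP}+\min\{P,D\}\big).
\]
By that lemma, it suffices to bound each of the four quantities
\[
\sqrt{k_0P},\qquad \frac{\sqrt{\B P}}{R^2},\qquad \frac{\B}{R^2},\qquad x:=\min\{P,\sqrt{k_0\B}\}
\]
by $\sqrt{\M\Lambda P}+\sqrt\M\,\B/R^3$.

For the first, note that $k_0\le\M\Lambda$. The second is at most the first if $\B\le k_0R^4$. Otherwise it is at most $\B N/(R^4\sqrt{k_0})\le\sqrt{N/R}\,\B/R^3$. For the third, use $R^2\le N/R\le\M$. For the fourth, if $x\le\M\Lambda$, then $x\le\sqrt{\M\Lambda P}$. If $x>\M\Lambda$, then
\[
x\le\frac{k_0\B}{x}\le\frac{N\B}{R\,\M}\le\frac{\sqrt\M\,\B}{R^3},
\]
because $\M^{3/2}\ge NR^2$. This proves \eqref{eq:sets}. The same estimate holds with $\B^-(X):=\J(X)+\langle p,\one_X\rangle$ in place of $\B(X)$.

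\medskip\noindent\textbf{Step 2.} We have $u=\int_0^\infty(\one_{\{u>t\}}-\one_{\{u<-t\}})\,dt$, and likewise for $u^\dagger$. Apply \eqref{eq:sets} to $X=\{u>t\}$ and $E=\{u^\dagger>t\}$. Apply its version with $\B^-$ to $\{u<-t\}$ and $\{u^\dagger<-t\}$, and integrate in $t$. By the coarea formula,
\[
\int_0^\infty\big(\B(\{u>t\})+\B^-(\{u<-t\})\big)\,dt=\J(u)-\langle p,u\rangle .
\]
It remains to integrate $\sqrt P$. Put $h=u-u^\dagger$, and let $V$ be the set of values of $u^\dagger$. A pixel in the symmetric difference at level $\pm t$ satisfies $|h(a)|\ge\operatorname{dist}(\pm t,V)$. Let $h_1^*\ge h_2^*\ge\dots$ be the numbers $|h(a)|$ in decreasing order. By (I1), the two integrals of $\sqrt P$ add up to at most
\[
2L\int_0^\infty|\{|h|\ge t\}|^{1/2}\,dt=2L\sum_{i=1}^{N^2}h_i^*\big(\sqrt i-\sqrt{i-1}\big)\le2L\|h\|\Big(\sum_{i=1}^{N^2}\frac1i\Big)^{1/2}\le C\sqrt\Lambda\,\|h\| .
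\]
This completes the proof.
\end{proof}

We use Gordon's theorem \cite{Gordon} in the following form, see \cite{CRPW}. Let $A$ be Gaussian, let $\mathcal T$ be a subset of the unit sphere, and let $w(\mathcal T)=\E\sup_{h\in\mathcal T}\langle\xi,h\rangle$. Then, with probability at least $1-e^{-t^2/2}$,
\begin{equation}\label{eq:gordon}
\sqrt M\inf_{h\in\mathcal T}\|Ah\|\ge\sqrt{M-1}-w(\mathcal T)-t .
\end{equation}

\begin{theorem}\label{thm:recovery}
For every $L$ there are $C$ and $N_0$ with the following property. Let Assumption~\ref{ass:image} hold, let $N\ge N_0$ and $1\le R\le N^{1/3}$, and let $A$ be Gaussian with
\[
M\ge C\Big(\frac NR+(NR^2)^{2/3}\Big)\log^3N .
\]
Then, with probability at least $1-e^{-M/128}$,
\begin{equation}\label{eq:sharp}
\|u-u^\dagger\|\le4\|A(u-u^\dagger)\|+\frac{\J(u)-\J(u^\dagger)}{\omega}\qquad\text{for all }u\in\U .
\end{equation}
In particular, $u^\dagger$ is the unique minimizer of $\J$ subject to $Au=Au^\dagger$.

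With probability at least $1-e^{-M/256}$, inequality \eqref{eq:sharp} holds simultaneously for all images that satisfy Assumption~\ref{ass:image} with $f$ a linear combination of the indicators of at most $L$ convex sets.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:subgradient} we can choose $N_0$ such that $\|p\|\le\omega$. Let $\mathcal T$ be the set of all $h/\|h\|$ with $h\ne0$ and
\begin{equation}\label{eq:cone}
\J(u^\dagger+h)\le\J(u^\dagger)+\omega\|h\| .
\end{equation}
For such $h$ and $u=u^\dagger+h$, relation \eqref{eq:subgrad} gives $\J(u)-\langle p,u\rangle\le2\omega\|h\|$. Proposition~\ref{prop:width} then yields $w(\mathcal T)\le C\sqrt\M\,\Lambda^{3/2}$. This is at most $\sqrt M/8$ if the constant in the theorem is large enough. By \eqref{eq:gordon} with $t=\sqrt M/8$, with the stated probability we have $\|Ah\|\ge\|h\|/2$ for all $h$ that satisfy \eqref{eq:cone}.

If $h=u-u^\dagger$ violates \eqref{eq:cone}, then \eqref{eq:sharp} is immediate. Otherwise $4\|Ah\|\ge2\|h\|$, while $\J(u)-\J(u^\dagger)\ge\langle p,h\rangle\ge-\omega\|h\|$. This gives \eqref{eq:sharp} again.

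For the last assertion, recall that $\Xi$ depends on $u^\dagger$ only through its level sets. The bound on $w(\mathcal T)$ therefore holds for the union of the sets $\mathcal T$ over all admissible images with given level sets. The pixels of $\Sq$ in a convex set are determined by the vertices of their convex hull. A convex lattice polygon in $\Sq$ has $O(N^{2/3})$ vertices \cite{Jarnik}. Each level set is a Boolean combination of $L$ such pixel sets, so there are at most $\exp(CN^{2/3}\Lambda)$ possible families of level sets. Since $\M\ge N^{2/3}$, a union bound finishes the proof.
\end{proof}

\section{Convergence analysis without a stopping rule}\label{sec:convergence}
We now turn to the scheme \eqref{eq:scheme}. We use the following theorem of Robbins and Siegmund \cite{RS}. Let $V_k$ and $W_k$ be nonnegative and adapted to a filtration, with conditional expectations $\E_k$. Suppose that $\E_kV_{k+1}\le(1+\epsilon_k)V_k-W_k+\epsilon_k$, where $\epsilon_k\ge0$ and $\sum_k\epsilon_k<\infty$. Then, almost surely, $V_k$ converges and $\sum_kW_k<\infty$.

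\begin{theorem}\label{thm:iteration}
Let Assumption~\ref{ass:operator} hold with a matrix $A$ that satisfies \eqref{eq:sharp}. Fix arbitrary $\hat v^{(m)}\in\R^M$ and $u_0\in\U$, and put $\delta=\|\hat v^{(m)}-v\|$. The iterates of \eqref{eq:scheme} under Rule~\ref{rule} have the following properties.
\begin{enumerate}
\item[(i)] Almost surely, $\displaystyle\limsup_{k\to\infty}\|u_k-u^\dagger\|\le\frac{8\delta}{1-\eta}$. For exact data, $u_k\to u^\dagger$.
\item[(ii)] With $C_*=2dN^2+2\theta^2B^2+4d\J(u^\dagger)$, the averages $\bar u_K=\sum_{k<K}\beta_k^2u_k/\sum_{k<K}\beta_k^2$ satisfy
\[
\E\|\bar u_K-u^\dagger\|\le\frac{16\delta}{1-\eta}+\frac{16d^2\big(\|u_0-u^\dagger\|^2+C_*\big)}{\omega K^{1/5}}\qquad\text{for all }K\ge1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $e_k=u_k-u^\dagger$, $r_k=\F(u_k)-\hat v^{(m)}$, $s_k=u_k-u_{k+1}$ and $\varrho=8\delta/(1-\eta)$. Let $\E_k$ denote the expectation given $\zeta_0,\dots,\zeta_{k-1}$. By \eqref{eq:sharp},
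\[
\Theta_k:=4\omega\|Ae_k\|+\J(u_k)-\J(u^\dagger)\ge\omega\|e_k\| .
\]
If $r_k\ne0$, then (A2) and (A3) give
\[
\frac{\langle r_k,\F'(u_k)e_k\rangle}{\|r_k\|}\ge\|r_k\|-\delta-\eta\|\F(u_k)-v\|\ge(1-\eta)\|Ae_k\|-2\delta .
\]
If $r_k=0$, then $\|Ae_k\|\le\delta$, so the last expression is nonpositive. In both cases Lemma~\ref{lem:mix} and (A1) yield
\begin{equation}\label{eq:drift}
\E_k\langle s_k,e_k\rangle\ge\beta_k^2\big(\Theta_k-\omega\varrho-dN^2\beta_k\big),\qquad
\E_k\|s_k\|^2\le2\theta^2B^2\beta_k^4+4d\beta_k^3\J(u_k).
\end{equation}

To prove (i), let $V_k=(\|e_k\|-\varrho)_+^2$. This is the squared distance from $e_k$ to the ball of radius $\varrho$ about the origin. The projection of $e_k$ onto the ball is $(1-\vartheta_k)e_k$, where $\vartheta_k=(1-\varrho/\|e_k\|)_+$, with $\vartheta_k=0$ if $e_k=0$. Hence
\[
V_{k+1}\le\|\vartheta_ke_k-s_k\|^2=V_k-2\vartheta_k\langle s_k,e_k\rangle+\|s_k\|^2 .
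\]
Since $\J$ is Lipschitz, $\J(u_k)$ is at most a constant times $1+V_k$. By \eqref{eq:drift} there is a $C'$, independent of $k$, such that
\[
\E_kV_{k+1}\le(1+C'\beta_k^3)V_k-2\omega\beta_k^2\frac{V_k}{\sqrt{V_k}+\varrho}+C'\beta_k^3,
\]
where $0/0=0$. As $\sum_k\beta_k^3<\infty$, almost surely $V_k$ converges and the middle terms are summable. As $\sum_k\beta_k^2=\infty$, the limit is zero.

To prove (ii), use $\J(u_k)\le\J(u^\dagger)+\Theta_k$ and $4d\beta_k\le1$ in \eqref{eq:drift}. This gives
\[
\E_k\|e_{k+1}\|^2\le\|e_k\|^2-\omega\beta_k^2\big(\|e_k\|-2\varrho\big)+C_*\beta_k^3 .
\]
Take expectations and sum over $k<K$. The claim follows from the convexity of the norm and the bounds $\sum_k\beta_k^3\le1$ and $\sum_{k<K}\beta_k^2\ge K^{1/5}/(16d^2)$.
\end{proof}

\begin{remark}
Suppose, as in \cite{BG}, that $\hat v^{(m)}$ is the mean of $m$ independent unbiased measurements with variance $\sigma^2$. Then $\E\,\delta^2=\sigma^2/m$, and (i) gives
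\[
\E\Big[\limsup_{k\to\infty}\|u_k-u^\dagger\|^2\Big]\le\frac{64\,\sigma^2}{(1-\eta)^2\,m}
\]
for every measurable $\Psi$. No continuity or accuracy of the initial reconstructor is required.
\end{remark}

\section{Lower bounds}\label{sec:lower}
Let $g:\Z^2\setminus\{0\}\to[0,\infty)$ be even, summable and not identically zero, and put
\[
\J_g(u)=\frac12\sum_{a,\nu}g(\nu)\,|u(a+\nu)-u(a)| .
\]
This family contains $\J$ and the usual anisotropic TV. We say that $\J_g$ \emph{fails at order $K$} if there is a disc of radius $1/4$ in the unit square whose sampled indicator $u^\dagger$ has the following property. For Gaussian $A$ with $M\le cK$, with probability at least $1-2e^{-cK/2}$ there is an image $u$ such that
\[
0\le u\le1,\qquad Au=Au^\dagger,\qquad \J_g(u)<\J_g(u^\dagger).
\]
Here $c>0$ is an absolute constant, and $N$ is assumed to exceed an absolute constant.

Put $\rho=N/4$. For $\epsilon>0$ and a unit vector $n$, define
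\[
\Phi=\sum_{|\nu|\le\rho}g(\nu)|\nu|,\qquad q(n)=\sum_{|\nu|\le\rho,\ |n\cdot\nu|\le\epsilon}g(\nu).
\]
The number $q(n)$ bounds the cost of lowering a pixel that lies within $\epsilon$ of the boundary of the disc, at a place where the normal is $n$.

\begin{lemma}\label{lem:lower}
Let $0<\epsilon\le\rho/2$. Suppose that $q(n)\le\bar q$ on at least half of the unit circle, and that $\bar q\sqrt{N\epsilon}\le2^{12}\Phi$. Then $\J_g$ fails at order $K=N\epsilon$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} In pixel units, take the closed disc of radius $\rho$ whose centre $o$ is uniformly distributed in $(N/2,N/2)+[0,1)^2$. Let $E$ be its set of pixels, so that $u^\dagger=\one_E$. Put $n_a=(a-o)/|a-o|$ and
\[
T=\{a\in E:\ |a-o|\ge\rho-\epsilon,\ q(n_a)\le\bar q\}.
\]
The expectation of $|T|$ is the area of the corresponding part of the annulus, which is at least $\frac34\pi\rho\epsilon\ge K/2$. Fix a centre for which $|T|\ge K/2$.

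\medskip\noindent\textbf{Step 2.} Let $x\ge0$ be supported in $T$, and put $u=(1-t)u^\dagger-tx$, with $t>0$ so small that $u\ge0$. On the edges inside $E$ we use $|x(a)-x(b)|\le x(a)+x(b)$. This gives
\[
\J_g(u)\le(1-t)\J_g(u^\dagger)+t\sum_{a\in T}x(a)\sum_\nu g(\nu)\big(\one_{\{a+\nu\in E\}}-\one_{\{a+\nu\notin E\}}\big).
\]
A pair $\pm\nu$ contributes positively to the inner sum only if both $a+\nu$ and $a-\nu$ lie in $E$. In that case $|\nu|\le\rho$ and $|n_a\cdot\nu|\le\epsilon$. Thus
\begin{equation}\label{eq:competitor}
\J_g(u)\le\J_g(u^\dagger)-t\big(\J_g(u^\dagger)-\bar q\,\|x\|_1\big).
\end{equation}
For $|\nu|\le\rho$, a progression with step $\nu$ has at most $3\rho/|\nu|$ points in $E$. Hence at least $|E||\nu|/(3\rho)$ such progressions meet $E$, and each of them leaves $E$. It follows that $\J_g(u^\dagger)\ge c_0N\Phi$ with an absolute constant $c_0>0$. Also $\J_g(u^\dagger)>0$.

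\medskip\noindent\textbf{Step 3.} Let $M\le cK$ with $c\le10^{-3}$, and put $\Gamma=\sqrt MA$. Apply Lemma~\ref{lem:hull} to the columns of $\Gamma$ indexed by $T$. With probability at least $1-e^{-K/2000}$, there is an $x\ge0$ supported in $T$ with $\Gamma x=-\Gamma u^\dagger$ and $\|x\|_1\le4\|\Gamma u^\dagger\|$.

By Gaussian concentration and $\|u^\dagger\|\le N$, we have $\|\Gamma u^\dagger\|\le2N\sqrt{cK}$ with probability at least $1-e^{-cK/2}$. When both events occur, $Au=Au^\dagger$ and
\[
\bar q\,\|x\|_1\le2^{15}\sqrt c\,N\Phi\le\tfrac12\J_g(u^\dagger),
\]
provided that $c$ is small enough. Now \eqref{eq:competitor} proves the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N$ be sufficiently large and $1\le R\le N^{1/3}$.
\begin{enumerate}
\item[(i)] For every $g$ as above, which may depend on $N$, the functional $\J_g$ fails at order $N^{6/7}$.
\item[(ii)] If $g$ vanishes for $|\nu|_\infty>R$, then $\J_g$ fails at order $N/R$. In particular, the usual anisotropic TV fails at order $N$.
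\item[(iii)] The functional $\J$ fails at order $\M(N,R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n$ be uniformly distributed on the unit circle. We use the bounds
\[
\Prob(|n\cdot\nu|\le\epsilon)\le\frac{\epsilon}{|\nu|},\qquad \sum_{0<|\nu|_\infty\le t}\frac1{|\nu|}\le8t .
\]
They show that, with probability at least $3/4$, no vector with $|\nu|_\infty\le1/(32\epsilon)$ contributes to $q(n)$. The expected contribution of the longer vectors is at most
\[
\sum_{1/(32\epsilon)<|\nu|\le\rho}g(\nu)\frac{\epsilon}{|\nu|}\le2^{10}\epsilon^3\Phi .
\]
By Markov's inequality we may take $\bar q=2^{12}\epsilon^3\Phi$. For $\epsilon=N^{-1/7}$ we have $\epsilon^3\sqrt{N\epsilon}=1$, and Lemma~\ref{lem:lower} gives (i).

For (ii), take $\epsilon=1/(32R)$. The longer vectors then have weight zero, so we may take $\bar q=0$.

For $\J$ we have $\Phi\ge R^3$ and $\E\,q(n)\le8\epsilon R$, so we may take $\bar q=16\epsilon R$. Choose $\epsilon=(R^4/N)^{1/3}\le N^{1/9}$. Then $N\epsilon=(NR^2)^{2/3}$ and $\bar q\sqrt{N\epsilon}=16R^3$. Hence $\J$ fails at order $(NR^2)^{2/3}$. Together with (ii), and after decreasing $c$, this proves (iii).
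\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
\noindent For the images of Assumption~\ref{ass:image} with $L\ge3$, the worst-case number of Gaussian measurements needed by the graph total variation of radius $R\le N^{1/3}$ is given by \eqref{eq:law}, up to a factor $\log^3N$. The expression \eqref{eq:law} decreases until $R\approx N^{1/7}$ and returns to the order of TV at $R\approx N^{1/4}$. With a random bandwidth, the graph Laplacian assisted iteration attains the upper bound and needs no stopping rule.

The scope of these results is limited in three ways. They are asymptotic in $N$, and we have not optimized the constants or the logarithms. They concern point-sampled images and Gaussian matrices, so they do not cover the tomography operators or the parameter rule used in \cite{BG}. Finally, the lower bounds concern minimizers of $\J_g$ and are not information-theoretic. They do not apply to decoders that search over an explicit edge model, in the spirit of \cite{Donoho,BCDH}. We do not know whether spatial weights adapted to a preliminary reconstruction can lower the exponent $6/7$, or whether a similar gain occurs in sparse-angle tomography.

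\appendix
\section{}\label{app}
\noindent We give a family of images that satisfy Assumption~\ref{ass:image}, and we prove the standard fact about Gaussian polytopes used in Lemma~\ref{lem:lower}.

\begin{lemma}\label{lem:examples}
Let $K_1,\dots,K_J\subset(0,1)^2$ be compact convex sets with nonempty interior. Suppose that any two of their boundaries meet in at most finitely many points, near each of which both are $C^1$ curves with distinct tangents. Then $f=\sum_ic_i\one_{K_i}$ satisfies (I1)--(I3), with a constant $L$ that does not depend on the $c_i$.
\end{lemma}
\begin{proof}
The function $f$ has at most $2^J$ values, and at most $4J+1$ maximal intervals of constancy on a line. In a given direction, take as critical the supporting lines of the $K_i$ and the lines through the crossing points. Consider a parallel line that meets the unit square and lies at distance $t>0$ from the nearest of them. Then $t\le\sqrt2$. A bounded maximal interval on this line has distinct endpoints $x\in\partial K_i$ and $y\in\partial K_j$.

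If $i=j$, the interval is a chord of $K_i$. The chord length is a concave function of the offset of the line, and its maximum is at least twice the inradius of $K_i$. Hence $|x-y|\ge ct$. If $i\ne j$, compactness and transversality give
\[
|x-y|\ge c\min\{1,\operatorname{dist}(x,\partial K_i\cap\partial K_j)\}\ge ct/\sqrt2,
\]
where the distance to the empty set is infinite. In both cases $c>0$ depends only on the sets $K_i$.
\end{proof}

\begin{lemma}\label{lem:hull}
Let $\gamma_1,\dots,\gamma_k$ be independent standard Gaussian vectors in $\R^M$, with $M\le k/400$. With probability at least $1-e^{-k/1000}$, their convex hull contains the ball of radius $1/4$ about the origin.
\end{lemma}
\begin{proof}
Put
\[
Z=\sup_{\|y\|=1}\Big(\frac1{\sqrt{2\pi}}-\frac1k\sum_{i=1}^k\langle\gamma_i,y\rangle_+\Big).
\]
Symmetrization and the contraction principle \cite{LT} give $\E Z\le2\sqrt{M/k}\le0.1$. As a function of the Gaussian vectors, $Z$ is $k^{-1/2}$-Lipschitz. Hence $Z\le0.148$ with probability at least $1-e^{-k/1000}$. On this event $\max_i\langle\gamma_i,y\rangle\ge1/4$ for every unit vector $y$, which is the assertion.
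\end{proof}

\end{document}
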